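\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Why Can p-Hacking Both Mitigate and Exacerbate\\ Publication Bias? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cai, Pernoud and Xu (2026) prove that p-hacking raises the bias of published estimates under weak selection and lowers it under strong selection. We give a short proof of this theorem under the same assumptions. One argument covers one- and two-sided selection, with or without redrawing of estimates, and it does not require solving the researcher's stopping problem. Under weak selection, the envelope formula ties the total amount of manipulation to the reward for significance, and so gives the exact first-order effect of p-hacking. Under strong selection, it suffices that the number of draws is bounded and that drawing stops at significance.
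\end{abstract}

\section{Introduction}

When journals favor significant results, researchers have a reason to p-hack. They may repeat a study until it succeeds, or adjust a nearly significant result until it passes the test. Following \citet{simonsohn}, these practices are called \emph{fast} and \emph{slow} p-hacking. \citet{cpx}, henceforth CPX, ask whether they add to the bias that selective publication would cause by itself. Their main theorem says that p-hacking exacerbates this bias when selection is weak and mitigates it when selection is strong. It is Theorem~3 of their paper. Their Theorem~1 is the case without fast p-hacking, and their Theorem~5 is the version for one-sided selection.

The original proof passes through eight lemmas. For weak selection, CPX differentiate a difference of conditional means with respect to the selection parameter, and use implicit differentiation and l'H\^opital's rule to show that the derivative diverges. For strong selection, they solve the stopping problem by backward induction and derive the density of the chosen estimate from the resulting thresholds. To show that the bias stays positive, they invoke a further comparison theorem, their Theorem~4(a). The induction and the limit calculation are then repeated for one-sided selection.

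Theorem~\ref{thm:main} below contains all three versions, and its proof needs none of these steps. We rank estimates by a \emph{score}, which is the absolute value under two-sided selection and the estimate itself under one-sided selection. The argument then has three parts.
\begin{enumerate}
\item The bias stays positive because the best score is at least the first score, and both manipulation and selection raise the mean further.
\item Under strong selection, manipulated results have a lower mean than results that were significant to begin with. Their probability is bounded away from zero, since all available draws may land just short of significance.
\item Under weak selection, let $\eps$ be the gain in publication probability from significance. Manipulation changes both the values of some estimates and their weights. By the envelope formula the first effect is positive and of order $\eps$. The second is $o(\eps)$.
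\end{enumerate}
The last part also gives the slope of the effect of p-hacking at $\eps=0$. As a supplement, Theorem~\ref{thm:fast} recovers CPX's results on fast p-hacking, their Theorems~2 and~4. We do not revisit their refinement for quadratic costs, their identification results, or their empirical work.

Section~\ref{sec:setting} sets out the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} offers closing remarks. The proofs are in Appendix~\ref{app} and rely on no result of CPX.

\subsection{Related Literature}

The model and the theorem are due to CPX, and theirs is the only earlier proof that we know. We keep several of their ideas: the first-order condition for manipulation, the hyperbolic tangent that arises from pairing $x$ with $-x$, the comparison of manipulated and unmanipulated results at the significance cutoff, and the observation that nobody redraws under weak selection. Identity \eqref{eq:diff} is a rearrangement of one in their Appendix~A.4. They also use the envelope theorem, to differentiate the manipulation threshold. We use its integral form, in the manner of \citet{ms}, to evaluate total manipulation directly. That step and the removal of the dynamic program are the two main simplifications.

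The bias caused by selection alone is classical \citep{hedges,ig}. \citet{vzc} study it by writing a mean as an average of two conditional means, a device that we also use. \citet{ff} observed mitigation by p-hacking in simulations. Related models of redrawing and of costly manipulation appear in \citet{mm} and \citet{jv}, respectively. Equation \eqref{eq:wald} is an instance of the identity of \citet{wald}, and \citet{mm} have an analogous formula for the probability of significance. The proof of Theorem~\ref{thm:fast} is an optional sampling argument for a submartingale \citep{doob}.

\section{Setting}\label{sec:setting}

Fix an effect $\Theta$, a standard error $\Sigma>0$, a critical value $t>0$, and an extent of selection $\delta>1$. Write
\[
T:=t\Sigma,\qquad \eps:=1-1/\delta .
\]
A study proceeds in four stages.
\begin{enumerate}
\item \textbf{(Initial draw)} Let $X_1,X_2,\dots$ be independent $\mathcal N(\Theta,\Sigma^2)$ estimates. The researcher observes $X_1$.
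\item \textbf{(Fast p-hacking)} He may observe further estimates one at a time, paying $\kappa_f c_n$ for the $n$-th. Here $\kappa_f>0$, $0=c_1<c_2<\cdots$, and $c_n\to\infty$. He evaluates future draws as if $\Theta$ were zero. Let $N$ be the number of draws he makes.
\item \textbf{(Slow p-hacking)} He chooses some $X_n$ with $n\le N$ and reports a pair $(\hat X,\hat\Sigma)$ with $\hat\Sigma>0$, paying $\kappa_s\,[a(|\hat X-X_n|)+b(|\hat\Sigma-\Sigma|)]$. Here $\kappa_s>0$, the functions $a,b$ are twice differentiable on $[0,\infty)$ with $a'',b''>0$, and $a(0)=a'(0)=b(0)=b'(0)=0$.\footnote{CPX write the cost as a function $c(u,v)$ with zero cross derivative. This is the same assumption, with $a(u)=c(u,0)$ and $b(v)=c(0,v)$.}
\item \textbf{(Publication)} A significant report is published for sure, and any other report with probability $1/\delta$. Publication is worth $V>0$. The researcher maximizes his expected reward net of costs.
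\end{enumerate}

\paragraph{\underline{Publication rule.}} Under \emph{two-sided} selection, ``significant'' means $|\hat X|/\hat\Sigma\ge t$. As in CPX we then take $\Theta>0$, the case $\Theta<0$ being its mirror image. Under \emph{one-sided} selection, ``significant'' means $\hat X/\hat\Sigma\ge t$, and $\Theta$ is any real number.

\paragraph{\underline{Assumptions on p-hacking.}} For $r\in[0,T]$, let $\kappa_sC(r)$ be the least cost of turning the estimate $r$ into a report with $\hat X/\hat\Sigma\ge t$. We keep CPX's assumptions on this cost and on ties.

\begin{assumption}\label{as:cost}
$\kappa_sC(0)>V$.
\end{assumption}

\begin{assumption}\label{as:ties}
The researcher takes a p-hacking action only if he strictly prefers it. Among equally good reports he chooses the one with the largest $|\hat X|/\hat\Sigma$ under two-sided selection, and the largest $\hat X/\hat\Sigma$ under one-sided selection.
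\end{assumption}

Let $\gamma_h$ be the mean of $\hat X$ given publication, computed under the true $\Theta$. Let $\gamma_s$, $\gamma_f$ and $\gamma$ be the same mean when only slow, only fast, or no p-hacking is available. All four depend on $\delta$.

\begin{definition}
p-Hacking \textbf{mitigates} publication bias if $\Theta<\gamma_h<\gamma$. It \textbf{exacerbates} publication bias if $\Theta<\gamma<\gamma_h$.
\end{definition}

\section{One- and Two-Sided Selective Publication}\label{sec:results}

To treat both rules at once, write $X_n=S_nR_n$, where $R_n$ is the \emph{score}, and let $\rho(r):=\E[S_n\mid R_n=r]$:
\begin{center}
\begin{tabular}{lccc}
\hline
 & $R_n$ & $S_n$ & $\rho(r)$\\
\hline
Two-sided & $|X_n|$ & $\operatorname{sign}X_n$ & $\tanh(\Theta r/\Sigma^2)$\\
One-sided & $X_n$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
The first formula for $\rho$ holds because the densities of $X_n$ at $r$ and $-r$ have ratio $\exp(2\Theta r/\Sigma^2)$. In both cases a draw is significant exactly when its score is at least $T$. The function $\rho$ and the density $f$ of the score are positive and continuous on $(0,\infty)$, and $\rho$ is nondecreasing. The function
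\[
m(r):=r\rho(r)=\E[X_n\mid R_n=r]
\]
is strictly increasing on the range of the score, and $\E\,m(R_1)=\Theta$.

\subsection{Benchmark: Selection Alone}

Let $q:=\PP(R_1\ge T)$, and let $e:=\E[m(R_1)\mid R_1\ge T]$ be the mean of a significant draw. Since $m$ is strictly increasing, $e>m(T)$ and $e>\Theta$. A draw is published with probability $1-\eps+\eps\mathbf 1\{R_1\ge T\}$, so
\begin{equation}\label{eq:bench}
\gamma=\frac{(1-\eps)\Theta+\eps qe}{1-\eps+\eps q}\in(\Theta,e),
\qquad\text{and}\qquad \gamma\to e\ \text{ as }\delta\to\infty .
\end{equation}

\subsection{The Researcher's Behavior}

The first lemma describes the cheapest way to reach significance.

\begin{lemma}\label{lem:cost}
For $r\in[0,T)$, the cost $\kappa_sC(r)$ is attained by a unique report $(\xi(r),\xi(r)/t)$. The function $\xi$ is strictly increasing, $r<\xi(r)<T$, and
\[
C(r)=\int_r^T a'\bigl(\xi(x)-x\bigr)\,dx .
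\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{pf:cost}.
\end{proof}

In particular, $C$ is continuous and strictly decreasing, with $C(T)=0$. By Assumption~\ref{as:cost} there is a unique $s=s(\delta)\in(0,T)$ at which manipulation breaks even:
\begin{equation}\label{eq:even}
\frac{\eps V}{\kappa_s}=C(s)=\int_s^T a'\bigl(\xi(r)-r\bigr)\,dr .
\end{equation}
We call $(s,T)$ the \emph{window}. It widens as $\delta$ grows, and $s\uparrow T$ as $\delta\downarrow1$. Let $R:=\max_{n\le N}R_n$ be the best score observed. The next lemma is all that we need to know about the optimal strategy.

\begin{lemma}\label{lem:behavior}
\textup{(i)} The researcher uses the draw with score $R$, and manipulates it exactly when $R\in(s,T)$.\\
\textup{(ii)} There is a bound $\bar n$, independent of $\delta$, such that $N\le\bar n$. If $\eps V\le\kappa_fc_2$, then $N=1$.\\
\textup{(iii)} The event $\{N\ge n\}$ depends only on $R_1,\dots,R_{n-1}$, and no draw follows a significant one.
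\end{lemma}
\begin{proof}
Given in Appendix~\ref{pf:behavior}.
\end{proof}

The scores therefore determine the index $J$ of the chosen draw. The reported estimate is $S_J\xi(R)$ if $R$ is in the window, and $S_JR$ otherwise. Given all the scores, $S_J$ has mean $\rho(R)$, because the draws are independent. Hence, given the scores, the probability of publication is $\pi(R)$ and the mean of $\hat X$ is $g(R)$, where
\[
\pi(r):=\begin{cases}1&\text{if } r>s,\\ 1-\eps&\text{if } r\le s,\end{cases}
\qquad
g(r):=\begin{cases}\xi(r)\rho(r)&\text{if } s<r<T,\\ m(r)&\text{otherwise.}\end{cases}
\]
It follows that
\begin{equation}\label{eq:mean}
\gamma_h=\frac{\E[\pi(R)g(R)]}{\E[\pi(R)]}.
\end{equation}
Since $r<\xi(r)<T$, we have $g\ge m$ everywhere and $g(r)<m(T)$ for $r<T$.

\subsection{General Model}

\begin{theorem}[CPX, Theorems 1, 3 and 5]\label{thm:main}
Under either publication rule, there are $1<\underline\delta<\overline\delta<\infty$ such that
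\[
\Theta<\gamma_h<\gamma\quad\text{for all }\delta>\overline\delta,
\qquad\qquad
\Theta<\gamma<\gamma_h\quad\text{for all }\delta\in(1,\underline\delta).
\]
The same statement holds for $\gamma_s$ in place of $\gamma_h$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{pf:main}.
\end{proof}

Equation \eqref{eq:even} explains the result for weak selection. When the window is narrow, the marginal cost $a'(\xi(r)-r)$ is nearly proportional to the displacement $\xi(r)-r$. The total displacement across the window is then nearly proportional to the reward $\eps V$. The proof turns this into the formula
\begin{equation}\label{eq:slope}
\lim_{\delta\downarrow1}\frac{\gamma_h-\gamma}{\eps}
=\frac{V\rho(T)f(T)}{\kappa_s\,a''(0)}>0 .
\end{equation}
The cost $b$ of manipulating the standard error does not enter. Making that manipulation cheaper widens the window but reduces the displacement of each estimate, and the two changes cancel to first order.

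\subsection{Fast p-Hacking}

The next result is not used in the proof of Theorem~\ref{thm:main}. It shows that the effect of redrawing can also be signed without finding the stopping rule.

\begin{theorem}\label{thm:fast}
Under either publication rule and for every $\delta>1$, we have $\gamma_h\ge\gamma_s>\Theta$ and $\gamma_f\ge\gamma$. Each weak inequality is strict exactly when $\PP(N>1)>0$ in the scenario on its left side. Moreover, $\gamma_f-\gamma\to0$ as $\delta\to\infty$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{pf:fast}.
\end{proof}

The comparison of $\gamma_h$ with $\gamma_s$ is Theorem~4(a) of CPX. Their Theorem~4(b) follows because $\gamma_f\ge\gamma>\gamma_h>\Theta$ for large $\delta$. For their Theorem~2, let $\alpha$ be the probability that the researcher assigns to a significant draw. Without slow p-hacking, each draw made after only insignificant ones raises his expected reward by $\alpha\eps V$. Costs increase with $n$, so $\PP(N>1)>0$ exactly when $\alpha\eps V>\kappa_fc_2$. Thus $\gamma_f>\gamma$ above a threshold value of $\delta$, and $\gamma_f=\gamma$ otherwise.\footnote{This threshold is finite if and only if $\kappa_fc_2<\alpha V$, a condition left implicit in CPX's statement.}

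\section{Conclusion}\label{sec:conclusion}

The theorem of CPX depends very little on how the researcher decides to stop. Mitigation holds for all stopping rules that are based on scores, are bounded uniformly in $\delta$, and halt at significance. Exacerbation follows from the break-even condition for manipulation, once redrawing has become too expensive to use. Like the original, our proof leaves the sign of $\gamma_h-\gamma$ open at intermediate levels of selection.

\appendix

\section{Proofs of Main Results}\label{app}

We write $\E[Y;A]$ for $\E[Y\mathbf 1_A]$.

\subsection{Proof of Lemma~\ref{lem:cost}}\label{pf:cost}

A report with $\hat X/\hat\Sigma>t$ becomes cheaper when it is moved toward $(r,\Sigma)$, so we need only consider reports $(y,y/t)$. Their cost, divided by $\kappa_s$, is
\[
F(y,r):=a(|y-r|)+b(|T-y|/t).
\]
This function is continuously differentiable, because $a'(0)=b'(0)=0$. Its partial derivative $F_y$ is strictly increasing in $y$ and strictly decreasing in $r$, and $F_y(r,r)<0<F_y(T,r)$. Hence the minimizer $\xi(r)$ is unique, lies in $(r,T)$, and is strictly increasing in $r$.

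The function $C(r)=\min_{y\in[0,T]}F(y,r)$ is a minimum of uniformly Lipschitz functions on $[0,T]$. It is therefore Lipschitz, and so is the integral of its almost everywhere derivative. At an interior point $x$ where that derivative exists, the nonnegative function $F(\xi(x),\cdot)-C(\cdot)$ vanishes and thus has derivative zero. This gives $C'(x)=-a'(\xi(x)-x)$. Integrate and use $C(T)=0$.\qed

\subsection{Proof of Lemma~\ref{lem:behavior}}\label{pf:behavior}

(i) Moving an estimate across zero to significance costs at least $\kappa_sC(0)>V$, so it is never done. An insignificant draw with score $r\ge0$ is worth manipulating exactly when $\kappa_sC(r)<\eps V$, that is, when $r>s$. A draw with score $r$ thus pays $(1-\eps)V$ if $r\le s$, pays $V-\kappa_sC(r)$ in the window, and pays $V$ if $r\ge T$. This payoff is nondecreasing in $r$, and Assumption~\ref{as:ties} resolves ties in favor of the highest score.

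(ii) These payoffs lie in $[(1-\eps)V,V]$, so draw $n\ge2$ is made only if $\kappa_fc_n<\eps V$. Take $\bar n:=\max\{n:\kappa_fc_n<V\}$.

(iii) The researcher regards future draws as independent of past ones. The values of stopping and of continuing therefore depend only on the number of draws made and the best score so far. By Assumption~\ref{as:ties}, so does his decision. After a significant draw, stopping already pays the maximum $V$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

It suffices to treat $\gamma_h$. Indeed, if $\kappa_f\ge V/c_2$, then $N=1$ and $\gamma_h=\gamma_s$ for every $\delta$.

\paragraph{\underline{Part 1}: mitigation under strong selection.}
If $R_1,\dots,R_{\bar n}$ all lie in an interval $I$, then so does $R$. Hence
\begin{equation}\label{eq:all}
\PP(R\in I)\ge\PP(R_1\in I)^{\bar n}.
\end{equation}
In particular, both $\{R\le s\}$ and $\{R>s\}$ have positive probability. Weighting by $\pi$ moves mass from the first event to the second, where $m(R)$ is larger, and leaves the distribution within each unchanged. Using also $g\ge m$ and $R\ge R_1$, we obtain from \eqref{eq:mean} that, for every $\delta>1$,
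\begin{equation}\label{eq:positive}
\gamma_h\ge\frac{\E[\pi(R)m(R)]}{\E[\pi(R)]}>\E\,m(R)\ge\E\,m(R_1)=\Theta .
\end{equation}

For the upper bound, recall that drawing stops at significance. So $\{R\ge T\}$ is the disjoint union of the events $\{N\ge n,\ R_n\ge T\}$, and $R=R_n$ on the $n$-th of them. Since $\{N\ge n\}$ is independent of $R_n$, the definition of $e$ gives
\begin{equation}\label{eq:wald}
\E[e-g(R);R\ge T]=\sum_{n=1}^{\bar n}\PP(N\ge n)\,\E[e-m(R_n);R_n\ge T]=0 .
\end{equation}
On $\{R<T\}$ we have $e-g(R)>e-m(T)>0$. Also, $\pi\le1$ with equality above $s$. Therefore, by \eqref{eq:mean}, \eqref{eq:wald} and \eqref{eq:all},
\begin{equation}\label{eq:gap}
e-\gamma_h=\frac{\E[\pi(R)(e-g(R));R<T]}{\E[\pi(R)]}
\ge\bigl(e-m(T)\bigr)\,\PP(s<R_1<T)^{\bar n}.
\end{equation}
The right side is positive and increasing in $\delta$, whereas $e-\gamma\to0$ by \eqref{eq:bench}. Hence $\Theta<\gamma_h<\gamma$ for all large $\delta$.

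\paragraph{\underline{Part 2}: exacerbation under weak selection.}
For $\delta$ near $1$ we have $N=1$, so $\E[\pi(R_1)](\gamma_h-\gamma)=\E[\pi(R_1)(g(R_1)-\gamma)]$. Without p-hacking, the corresponding expectation is zero by the definition of $\gamma$. The two integrands differ only in the window, where p-hacking replaces $(1-\eps)(m-\gamma)$ with $\xi\rho-\gamma$. Subtracting,
\begin{equation}\label{eq:diff}
\E[\pi(R_1)]\,(\gamma_h-\gamma)
=\int_s^T\bigl(\xi(r)-r\bigr)\rho(r)f(r)\,dr
+\eps\int_s^T\bigl(m(r)-\gamma\bigr)f(r)\,dr .
\end{equation}
Let $\delta\downarrow1$, so that $s\uparrow T$. The last term is $o(\eps)$, because its integrand is bounded. Throughout the window $0<\xi(r)-r<T-s$, and $a'(u)/u\to a''(0)$ as $u\downarrow0$. Thus \eqref{eq:even} reads
\[
\frac{\eps V}{\kappa_s}=\bigl(a''(0)+o(1)\bigr)\int_s^T\bigl(\xi(r)-r\bigr)\,dr .
\]
Since $\rho f$ is continuous at $T$ and $\E[\pi(R_1)]\to1$, dividing \eqref{eq:diff} by $\eps$ gives the positive limit \eqref{eq:slope}. Together with \eqref{eq:bench}, this shows that $\Theta<\gamma<\gamma_h$ for all $\delta$ near $1$.\qed

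\subsection{Proof of Theorem~\ref{thm:fast}}\label{pf:fast}

The inequality $\gamma_s>\Theta$ is \eqref{eq:positive} with $N=1$. Put $h(r):=\pi(r)(g(r)-\gamma_s)$. By \eqref{eq:mean}, $\E\,h(R_1)=0$, and $\gamma_h-\gamma_s$ has the sign of $\E\,h(R)$. The function $g$ is strictly increasing, by the properties of $\xi$ in Lemma~\ref{lem:cost}.

If the best score so far is $r$, one more draw changes $h$ on average by
\[
G(r):=\E[h(R_1)-h(r);R_1>r].
\]
We claim that $G(r)>0$. If $h(r)\ge0$, then $h(r')>h(r)$ for all $r'>r$, because $\pi$ is positive and nondecreasing. If $h(r)<0$, then $h$ is negative at all scores up to $r$. As $\E\,h(R_1)=0$, this gives $\E[h(R_1);R_1>r]\ge0$, so $G(r)\ge-h(r)\PP(R_1>r)>0$.

Let $M_n:=\max_{k\le n}R_k$. The event $\{N>n\}$ depends only on $R_1,\dots,R_n$, so
\[
\E\,h(R)=\sum_{n=1}^{\bar n-1}\E[h(M_{n+1})-h(M_n);N>n]
=\sum_{n=1}^{\bar n-1}\E[G(M_n);N>n].
\]
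This sum is nonnegative, and it is positive exactly when $\PP(N>1)>0$.

When slow p-hacking is unavailable, Lemma~\ref{lem:behavior} and \eqref{eq:mean} hold with an empty window, that is, with $s=T$ and $g=m$. The same argument then compares $\gamma_f$ with $\gamma$. In this case \eqref{eq:gap} gives $\gamma_f\le e$, so $0\le\gamma_f-\gamma\le e-\gamma\to0$ as $\delta\to\infty$.\qed

\end{document}
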